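# When Does Efficient Policy Evaluation Yield Efficient Policy Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Athey and Wager (2017) proposed that policy learning over a Vapnik–Chervonenkis class can be reduced to efficient policy evaluation, and proved this for doubly robust estimators with accurate nuisance estimates. We determine how far the reduction extends when the only thing known about a score-based estimator is that it is accurate for each fixed policy. Every such estimator with root-$n$ error, under any identification strategy, can be converted into a learner with regret of order $\sqrt{d\log\log n/n}$ on classes of VC dimension $d$. The iterated logarithm is unavoidable: we give a lower bound for all learners that matches up to a constant once $d$ grows slowly. We also identify the classes for which nothing is lost. Efficient evaluation implies root-$n$ regret in every model if and only if the policy class has finite Littlestone dimension. In particular, there is an unconfounded model with overlap and bounded outcomes in which every policy can be evaluated efficiently, but cutoff rules cannot be learned at the root-$n$ rate. Efficient learning is restored for all VC classes if the estimator's remainder is smaller by a power of $\log\log n$.

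**Keywords:** empirical welfare maximization, Grothendieck inequality, Littlestone dimension, median of means, minimax regret, semiparametric efficiency.

## 1 Introduction

Much of causal inference concerns the average effect of an intervention that has been fixed in advance. A decision maker usually has a further task, which is to choose whom to treat from a large family of eligibility rules. It would be convenient if a solution to the first problem always gave a solution to the second, since each new estimator or research design would then come with a method for policy learning. This paper asks whether that is so.

**Evaluation and learning.** We observe $n$ independent draws from a distribution $P$. Each draw includes characteristics $X_i\in\mathcal X$, and a policy is a measurable map $\pi:\mathcal X\to\{\pm1\}$. With $\tau$ the conditional average treatment effect, assumed integrable, the value of a policy and its regret relative to a class $\Pi$ are

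$$Q(\pi)=\mathbb E[\pi(X)\tau(X)],\qquad R(\pi)=\frac12\Big(\sup_{\pi'\in\Pi}Q(\pi')-Q(\pi)\Big).\tag{1}$$

Given $m$ observations, most estimators of $Q$ assign a score to each unit and report

$$\widehat Q_m(f)=\frac1m\sum_{i=1}^m\widehat\Gamma_i\,f(X_i).\tag{2}$$

We call a rule of this form, defined for every $m$, an *evaluator*. Its scores may be arbitrary, possibly randomized, functions of all $m$ observations, but may not depend on $f$. Propensity weighting, imputation, matching and doubly robust estimation all have this form. We measure accuracy by

$$\varepsilon_m(P)=\sup_{f:\mathcal X\to\{\pm1\}}\mathbb E\big[(\widehat Q_m(f)-Q(f))^2\big]^{1/2}.\tag{3}$$

The supremum runs over all policies, but it sits outside the expectation. Bounding it is a calculation about one policy at a time.

**Existing reductions.** Kitagawa and Tetenov (2018) obtain regret of order $\sqrt{d/n}$, where $d=\mathrm{VC}(\Pi)$, with known propensities. Athey and Wager (2017, 2021) obtain this rate in observational studies, with a constant governed by the efficient variance. Their key step couples cross-fitted doubly robust scores to the efficient scores uniformly over $\Pi$. Zhou, Athey and Wager (2023) and Foster and Syrgkanis (2023) extend the approach to multiple treatments and to general orthogonal losses. These arguments use the algebraic form of the estimator and convergence rates for its nuisance components. After their Lemma 4, Athey and Wager (2017) raise the question of whether other efficient evaluators would serve equally well.

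A generic route is to discretize $\Pi$ and take medians over blocks of data, following Nemirovski and Yudin (1983). With bounded effects this uses on the order of $d\log n$ blocks, and turns root-$n$ evaluation into regret $\sqrt{d\log n/n}$. Sharper uniform bounds for medians of means are available (Minsker, 2018; Lugosi and Mendelson, 2019; Høgsgaard and Paudice, 2025). They involve Rademacher or covering bounds for the process being averaged, which is information beyond (3). Aden-Ali et al. (2026) show that second moments alone need not deliver Gaussian rates in non-Euclidean norms.

Several other papers compare related problems. Bennett and Kallus (2020) show that efficient value estimates need not give efficient estimates of policy parameters. Bastani, Bastani and Chen (2026) study reductions between optimizing a policy and improving on one. Di et al. (2026) characterize convex offline bandits with a known design up to doubly logarithmic factors. To our knowledge, no earlier result says what (3) by itself implies about minimax regret beyond the generic bound.

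**A reduction for every evaluator.** We show that maximizing a median of blockwise evaluations gives

$$\mathbb E\,R(\hat\pi)\le C\,\varepsilon_{\lfloor n/B\rfloor}(P),\qquad B\asymp\mathrm{VC}(\Pi)\cdot\min\{\mathrm{Ldim}(\Pi),\ \log\log n\},\tag{4}$$

where $\mathrm{Ldim}$ is the Littlestone dimension. The bound holds in finite samples, for every evaluator and every distribution. It assumes nothing about overlap, boundedness, nuisance functions or how $\tau$ is identified.

Both terms in the minimum reflect the problem itself. For some classes and models, no learner improves on the rate $\sqrt{d\log\log n/n}$. For every class of infinite Littlestone dimension, some model permits efficient evaluation and rules out root-$n$ regret.

Section 2 describes the method. Section 3 gives the concentration lemma behind it and a uniform coupling with the efficient scores. Section 4 contains the lower bounds and the characterization. Longer proofs are collected in Section 6.

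### 1.1 Interlude: Two Dimensions of a Policy Class

A tree of depth $J$ is a family of points $x_w\in\mathcal X$ indexed by sign strings $w$ of length less than $J$. The class $\Pi$ shatters the tree if, for every $w\in\{\pm1\}^J$, some $\pi\in\Pi$ satisfies $\pi(x_{w_1\cdots w_{j-1}})=w_j$ for all $j$. The Littlestone dimension is the largest depth of a shattered tree (Littlestone, 1988). It is at least the VC dimension.

Finite classes have finite Littlestone dimension, as do rules that treat at most $k$ out of infinitely many categories. Cutoff rules on a continuous covariate have VC dimension one, but binary search shows that their Littlestone dimension is infinite. Linear rules and decision trees on continuous covariates contain the cutoffs, so theirs is infinite too.

Finite Littlestone dimension is known to characterize online learning and differentially private learning (Alon et al., 2019; Bun, Livni and Moran, 2020). Our problem has independent data and no privacy constraint, and the dimension enters through a different argument.

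Throughout, $1\le d=\mathrm{VC}(\Pi)<\infty$ and $n\ge4$. Points of $\mathcal X$ are measurable, and every policy in $\Pi$ is a pointwise limit of a sequence from a fixed countable subclass. The letters $c,C$ denote positive universal constants. We write

$$\Lambda_n=\min\{\mathrm{Ldim}(\Pi),\ \lceil\log_2\log_2n\rceil\}.$$

## 2 From Arbitrary Scores to Policies

### 2.1 Efficient Evaluators

Our statements about efficiency, and all our lower bounds, concern the following setting. A distribution is *standard* if an observation is $(X,Z,W,Y)$, where $Z$ collects controls that policies may not use, $W\in\{\pm1\}$ is unconfounded given $(X,Z)$, the potential outcomes lie in $[-1,1]$, and the propensities $e_w(X,Z)$ lie in $[1/4,3/4]$. A standard model is a set of such distributions. With $\mu_w$ the outcome regressions, the efficient score is

$$\Gamma=\mu_{+1}(X,Z)-\mu_{-1}(X,Z)+W\,\frac{Y-\mu_W(X,Z)}{e_W(X,Z)},\qquad|\Gamma|\le10.$$

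Let $\widetilde Q_m$ be (2) computed with these oracle scores, let $V_{\max}=\mathbb E\,\Gamma^2$, and put

$$\rho_m(P)=\sqrt m\sup_{f:\mathcal X\to\{\pm1\}}\mathbb E\big[(\widehat Q_m(f)-\widetilde Q_m(f))^2\big]^{1/2}.$$

An evaluator is *efficient* over a standard model $\mathcal P$ if $\sup_{P\in\mathcal P}\rho_m(P)\to0$. This is the usual asymptotic equivalence with the nonparametric efficient score, required in mean square and uniformly in $f$ and $P$. Note that $\varepsilon_m\le(\sqrt{V_{\max}}+\rho_m)/\sqrt m$.

### 2.2 A General Regret Bound

Form $B$ disjoint blocks of size $m=\lfloor n/B\rfloor$. Run the evaluator independently on each block, including any nuisance estimation, to obtain $\widehat Q^{(1)},\dots,\widehat Q^{(B)}$. Then set

$$\widehat Q_{\rm med}(\pi)=\operatorname{median}_{b\le B}\widehat Q^{(b)}(\pi),\qquad\hat\pi\in\operatorname{argmax}_{\pi\in\Pi}\widehat Q_{\rm med}(\pi).\tag{5}$$

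**Theorem 1.** *Let $B=200\,d\Lambda_n+1\le n$. For every evaluator and every distribution $P$,*

$$\mathbb E\,R(\hat\pi)\le\mathbb E\sup_{\pi\in\Pi}\big|\widehat Q_{\rm med}(\pi)-Q(\pi)\big|\le C\,\varepsilon_m(P).$$

*In particular, if $\varepsilon_m(P)\le\sqrt{V/m}$, then $\mathbb E\,R(\hat\pi)\le C\sqrt{Vd\Lambda_n/n}$.*

The method does not need to know $\varepsilon_m$, and the class may change with $n$. Slower rates also carry over: evaluation error $m^{-\gamma}$ gives regret of order $(d\Lambda_n/n)^\gamma$.

### 2.3 Why a Single Evaluation Is Not Enough

For a nonvertical line $\ell$ in the plane $\mathbb F_q^2$ over a finite field, let $\phi_\ell$ be half the difference between the uniform distributions on $\ell$ and on its complement. We write $\phi(f)=\int f\,d\phi$ for signed measures. Then $\phi_\ell(f)$ equals $q/(2q-2)$ times the difference between the average of $f$ on $\ell$ and its overall average. The heights of a uniformly random line at two distinct abscissas are independent and uniform. Hence

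$$\mathbb E_\ell\,\phi_\ell(f)=0,\qquad\mathbb E_\ell\,\phi_\ell(f)^2\le1/q\qquad\text{whenever }|f|\le1.\tag{6}$$

However, $\phi_\ell(\pi_\ell)=1$ for the policy $\pi_\ell$ that treats exactly $\ell$.

Take $X$ uniform on the plane, $q\asymp\sqrt n$, and $\Pi=\{\pi_\ell\}$, which has VC dimension two. Draw one random line $\ell$ and add $n^{-1/3}q^2\phi_\ell(\{X_i\})$ to each oracle score. For a fixed policy, this changes the estimate by a term with mean square at most $n^{-2/3}(1/q+q/n)$. Thus $\rho_n=O(n^{-1/12})$. Yet the value of $\pi_\ell$ is overstated by about $n^{-1/3}$.

Efficiency with a polynomially small remainder therefore does not imply root-$n$ uniform accuracy. Blocks help because independent runs rarely overstate the same policy.

## 3 Theoretical Development

### 3.1 Counting Inaccurate Blocks

As the example shows, every block may be badly wrong about some policy. We therefore bound the number of blocks that can be wrong about the same policy.

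**Lemma 2.** *Let $I_1,\dots,I_B$ be disjoint blocks of size $m$ in a sample of size $n$, and let $\theta$ be a fixed finite signed measure. Let*

$$\xi_b=\sum_{i\in I_b}\gamma_i\,\delta_{X_i}-\theta,$$

*where the coefficients are computed by the same rule, independently on each block. Suppose $\mathbb E\,\xi_b(f)^2\le\varepsilon^2$ for all $f:\mathcal X\to\{\pm1\}$. Let $M_s$ be the supremum over $\pi\in\Pi$ of the $s$-th largest of $|\xi_1(\pi)|,\dots,|\xi_B(\pi)|$. If $100\,d\Lambda_n\le s\le B$, then*

$$\mathbb E\,M_s\le C\varepsilon\sqrt{B/s}.$$

The hypothesis says nothing directly about whether similar policies have similar errors. Grothendieck's inequality supplies a probability measure with respect to which they do. This measure is unknown, but it is needed only in the proof.

We chain with respect to this measure along doubly exponential scales, as in Talagrand (2005). There are about $\log\log n$ relevant scales, and each link can spoil on the order of $d$ blocks. The approximating policies can also be chosen so that a chain moves only when the Littlestone dimension of its current cell falls. This choice combines an observation of Littlestone (1988) with the heavy-path idea of Sleator and Tarjan (1983).

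*Proof of Theorem 1.* Apply Lemma 2 with $\xi_b=\widehat Q^{(b)}-Q$ and $s=(B+1)/2$. The absolute value of the median of $B$ numbers is at most their $s$-th largest absolute value, which gives the second inequality. The first follows from (1) and the definition of $\hat\pi$. Finally, $m\ge n/(2B)$. □

### 3.2 Recovering the Efficient Score

A median can lose a constant factor in efficiency, and light trimming avoids this. Let $\widehat Q_{\rm trim}(\pi)$ be the average of the $\widehat Q^{(b)}(\pi)$ after the $s$ largest and $s$ smallest have been removed.

**Theorem 3.** *If $P$ is standard, $B\le n$ and $100\,d\Lambda_n\le s\le B/4$, then*

$$\sqrt n\;\mathbb E\sup_{\pi\in\Pi}\big|\widehat Q_{\rm trim}(\pi)-\widetilde Q_n(\pi)\big|\le C\left(\frac{B\,\rho_m(P)}{\sqrt s}+s\sqrt{\frac{d+\log B}{B}}+\frac B{\sqrt n}\right).\tag{7}$$

*For a fixed class $\Pi$ and a standard model $\mathcal P$, one can choose $s$ and $B$ so that the right side tends to zero uniformly over $\mathcal P$ in either of two cases:*

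*(a) $\mathrm{Ldim}(\Pi)<\infty$ and the evaluator is efficient;*

*(b) $\sup_{P\in\mathcal P}\rho_m(P)=o\big((\log\log m)^{-2}\big)$.*

The uniform entropy inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1), applied with envelope $|\Gamma|$, gives

$$\mathbb E\sup_{\pi\in\Pi}|\widetilde Q_n(\pi)-Q(\pi)|\le C\sqrt{V_{\max}\,d/n}.\tag{8}$$

In both cases, the maximizer of $\widehat Q_{\rm trim}$ therefore has expected regret at most $C\sqrt{V_{\max}d/n}+o(n^{-1/2})$. This is the form of guarantee that Athey and Wager obtain for doubly robust scores. Here it follows from the remainder for a single policy, whatever the construction of the scores.

## 4 Lower Bounds and a Characterization

Write $\mathcal R_n(\mathcal P,\Pi)=\inf_{\hat\pi}\sup_{P\in\mathcal P}\mathbb E_P\,R(\hat\pi)$. The infimum is over all learners, which may use the raw data and know the model.

**Theorem 4.** *For a VC class $\Pi$, the following are equivalent.*

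*(i) $\Pi$ has finite Littlestone dimension.*

*(ii) Every model admitting an evaluator with $\sup_P\varepsilon_m(P)=O(m^{-1/2})$ has $\mathcal R_n(\mathcal P,\Pi)=O(n^{-1/2})$.*

*(iii) Every standard model admitting an efficient evaluator has $\mathcal R_n(\mathcal P,\Pi)=O(n^{-1/2})$.*

*(iv) Every standard model admitting an efficient evaluator admits estimators $\check Q_n$ with $\sup_P\sqrt n\,\mathbb E\sup_{\Pi}|\check Q_n-\widetilde Q_n|\to0$.*

*When (i) fails, some standard model admitting an efficient evaluator has $\sqrt n\,\mathcal R_n(\mathcal P,\Pi)\to\infty$.*

Thus the nuisance conditions of Athey and Wager do more than make evaluation efficient. Even for cutoff rules, they cannot be replaced by efficiency itself. The next result measures the loss.

**Theorem 5.** *There is a universal $n_0$ for which the following hold. In each case $\mathcal P$ is a standard model admitting an evaluator with $\varepsilon_m(P)\le5/\sqrt m$ for all $m$ and all $P\in\mathcal P$.*

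*(a) For the class $\Pi$ of linear rules in two covariates, there is such a model with*

$$\mathcal R_n(\mathcal P,\Pi)\ge c\,(\log\log n)^{1/4}\big/\sqrt n\qquad\text{for }n\ge n_0.$$

*(b) For each $d\ge6$, there are a class $\Pi$ with $\mathrm{VC}(\Pi)\le d$ and such a model with*

$$\mathcal R_n(\mathcal P,\Pi)\ge c\sqrt{\frac{d\,(\log\log n)^{1-6/d}}{n}}\qquad\text{for }n\ge\max\{n_0,e^d\}.$$

If $\max\{6,\log\log\log n\}\le d\le\log n$, then $(\log\log n)^{-6/d}\ge e^{-6}$. In this range, Theorems 1 and 5 show that the worst minimax regret compatible with root-$n$ evaluation is exactly of order

$$\sqrt{d\,\log\log n\,/\,n}.$$

For fixed classes, part (b) shows that no exponent of $\log\log n$ below $1/2$ works for all $d$.

The lower bounds stack many layers like the one in Section 2.3. Each layer carries an equal share of the welfare, and its location depends on the earlier layers. An occasional observation gives an unbiased estimate of the value carried by one random layer, which suffices for evaluation. Decoys prevent that observation from revealing the earlier layers.

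**Definition.** A *ladder* in $\Pi$ of height $K$, order $r$ and size $N\ge2$ consists of the following.

- A finite index set $\mathcal A$ with $|\mathcal A|\ge r^2K^{(r-1)/(r+1)}$, and finite alphabets $\mathcal L_1,\dots,\mathcal L_K$. We write $\mathcal L_{<k}=\prod_{j<k}\mathcal L_j$, so that $|\mathcal L_{<1}|=1$.
- Independent random vectors $u_k=(u_k(a))_{a\in\mathcal A}$, $k\le K$, such that any $r$ or fewer entries of $u_k$ are independent and uniform on $\mathcal L_k$.
- Signed measures $\phi_{a,v,\ell}$ of total variation norm at most one, for $a\in\mathcal A$, $k\le K$, $v\in\mathcal L_{<k}$ and $\ell\in\mathcal L_k$. All are supported on one set $\mathcal X_0$ of $N$ points.

Two properties are required. First, for all $a,k,v$ and all $|f|\le1$, with $\ell$ uniform on $\mathcal L_k$,

$$\mathbb E_\ell\,\phi_{a,v,\ell}(f)=0,\qquad\mathbb E_\ell\,\phi_{a,v,\ell}(f)^2\le1/|\mathcal L_{<k}|.\tag{9}$$

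Second, writing $\phi^u_{a,k}=\phi_{a,\,u_{<k}(a),\,u_k(a)}$, each possible value of $u$ has a policy $\pi_u\in\Pi$ with

$$\phi^u_{a,k}(\pi_u)\ge1/4\qquad\text{for all }a,k.\tag{10}$$

**Lemma 6.** *Given a ladder, put $T=rK^{r/(r+1)}/30$. Let $0<\kappa\le1$ and $n\ge TN^6$. There is a finite standard model $\mathcal P_n$ with*

$$\mathcal R_n(\mathcal P_n,\Pi)\ge\frac\kappa{14}\sqrt{T/n},$$

*and an evaluator with $\rho_m(P)\le3\kappa+9/N$ and $\varepsilon_m(P)\le5/\sqrt m$ for every $m$ and every $P\in\mathcal P_n$.*

**Lemma 7.** *Ladders of every height $K\ge2$ exist in the following cases.*

*(a) In every class of infinite Littlestone dimension, with $r=1$ and $N\ge K$.*

*(b) In the class of linear rules in two covariates, with $r=1$ and $\log N\le C\,9^K$.*

*(c) For each $r\ge1$, in one countable class of VC dimension at most $6r$, with order $r$ and $\log N\le C\,3^K\log(2rK)$.*

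## 5 Discussion

For an analyst with a new estimator or research design, Theorems 1 and 3 replace an empirical process argument with a mean squared error calculation for a fixed policy. The cost is at most an iterated logarithm, and it disappears under a slight strengthening of efficiency. Theorems 4 and 5 show that this cost cannot be removed in general. Their models are artificial and serve only to mark the limits of a general reduction.

Three questions remain open. First, our upper bounds use the form (2), so they do not cover estimators that refit their weights for each policy (Kallus, 2018). The lower bounds apply to all methods. Second, for an individual class such as linear rules, we have not determined the exact power of $\log\log n$, which lies between $1/4$ and $1/2$. Third, (5) is not a single weighted classification problem, and we have not studied its computational cost.

## 6 Proofs

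### 6.1 Proof of Lemma 2

We use two published results.

- *The little Grothendieck inequality* (see Pisier, 2012, Section 5). If a linear map $T$ from a finite-dimensional real $\ell_\infty$ space to a Hilbert space has norm at most $\varepsilon$, then some probability $\nu$ on the coordinates satisfies $\|Tg\|^2\le2\varepsilon^2\int g^2d\nu$ for all $g$.
- *The net theorem* (Blumer et al., 1989). For a probability measure, a family of sets of VC dimension at most $v\ge1$, and $\delta\le1/2$, some set of at most $Cv\delta^{-1}\log(1/\delta)$ points meets every member of measure greater than $\delta$.

By monotone convergence along the countable subclass, we may take $\Pi$ finite. It then partitions $\mathcal X$ into finitely many atoms. On functions constant on atoms, the map $g\mapsto\xi_1(g)$ has norm at most $\varepsilon$ from $\ell_\infty$ to $L_2$, because the norm is attained at a sign vector. Take the corresponding $\nu$, and put $\omega=(\nu+P_X)/2$. Then

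$$\omega(\pi\ne\pi')\le\delta\quad\Longrightarrow\quad\mathbb E\,\xi_b(\pi-\pi')^2\le16\varepsilon^2\delta.\tag{11}$$

*Building the chains.* Let $J=\lceil\log_2\log_2n\rceil$ and $\delta_k=\delta_0^{2^k}$ for $0\le k\le J$, where $\delta_0\le(8e)^{-8}$ is a small universal constant. The sets $\{\pi\ne\pi'\}$ have VC dimension at most $Cd$. The net theorem therefore gives nested sets $S_0\subset\dots\subset S_J$ with $|S_k|\le Cd\delta_k^{-2}$ such that policies agreeing on $S_k$ satisfy $\omega(\pi\ne\pi')\le\delta_k$.

Call the equivalence classes under agreement on $S_k$ the cells of level $k$. By Sauer's lemma there are at most $(C\delta_k^{-2})^d\le\delta_k^{-3d}$ of them.

A cell has at most one child with the same Littlestone dimension as itself. Indeed, two distinct children take opposite constant values at some point of $S_{k+1}$. If each shattered a tree of depth $j$, placing that point above the two trees would give a tree of depth $j+1$ shattered by the parent.

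Give each level-$J$ cell an arbitrary member as its representative. Working upward, give each cell the representative of its child of equal Littlestone dimension if there is one, and otherwise that of any child. Let $A_k\pi$ represent the level-$k$ cell of $\pi$, and define the links

$$g_0=A_0\pi,\qquad g_k=A_k\pi-A_{k-1}\pi\quad(1\le k\le J).$$

For $k\ge1$, a nonzero link forces a drop in Littlestone dimension. Each policy thus has at most $1+\Lambda_n\le2\Lambda_n$ nonzero links. As $\pi$ varies, $g_k$ takes at most $\delta_k^{-3d}$ values. Since $\delta_{k-1}=\delta_k^{1/2}$, (11) gives

$$\mathbb E\,\xi_b(g_k)^2\le C_1^2\varepsilon^2\delta_k^{1/2},$$

where $C_1=\delta_0^{-1/4}\ge4$ also covers $k=0$.

*Bad blocks for the links.* Fix $t\ge1$. Call block $b$ bad for $g_k$ if

$$|\xi_b(g_k)|>t\,C_1\varepsilon\sqrt{B/s}\;\delta_k^{1/8}.$$

The number of bad blocks is binomial, and by Markov's inequality its mean is at most $st^{-2}\delta_k^{1/4}$. Put $r_k=\max\{32d,\ 2^{-k}s/8\}$. By Chernoff's bound and $8e2^k\le\delta_k^{-1/8}$, the probability of at least $r_k$ bad blocks is at most

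$$\big(8e2^kt^{-2}\delta_k^{1/4}\big)^{r_k}\le\big(t^{-2}\delta_k^{1/8}\big)^{32d}\le t^{-2}\delta_k^{4d}.$$

Summing over all links and levels gives at most $t^{-2}\sum_k\delta_k^d\le t^{-2}$. Zero links have no bad blocks. So, outside an event of probability $t^{-2}$, each policy has fewer than

$$64\,d\Lambda_n+s/4\tag{12}$$

blocks that are bad for any of its links.

*The end of the chain.* Let $g=\pi-A_J\pi$. Its support has $P_X$-measure at most $2\delta_J\le2n^{-4}$. With probability at least $1/2$, a block has no observation in this support, and then $\xi_b(g)=-\theta(g)$. Since $\mathbb E\,\xi_b(g)^2\le4\varepsilon^2$, it follows that $|\theta(g)|\le3\varepsilon$.

Let $F$ be the event that some set $\{\pi\ne\pi'\}$ of $P_X$-measure at most $2n^{-4}$ contains at least $10d$ of the $n$ observations. Extend the sample to $n^2$ observations. Given $F$, a witnessing set contains none of the new ones with probability at least $1/2$. The sets $\{\pi\ne\pi'\}$ have at most $(n^2+1)^{2d}\le n^{5d}$ traces on the extended sample. Under a random permutation, a trace with at least $10d$ elements falls within the first $n$ positions with probability at most $n^{-10d}$. Hence $\mathbb P(F)\le2n^{-5}$.

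Outside both exceptional events, fix a policy and discard the blocks counted in (12) and those meeting the support of $g$. Fewer than $74d\Lambda_n+s/4\le s$ blocks are discarded. Every other block satisfies

$$|\xi_b(\pi)|\le tC_1\varepsilon\sqrt{B/s}\sum_k\delta_k^{1/8}+3\varepsilon\le Ct\varepsilon\sqrt{B/s}.$$

Integrating over $t$ gives $\mathbb E[M_s;F^c]\le C\varepsilon\sqrt{B/s}$.

*The event $F$.* Regard $\xi_b$ as a vector indexed by atoms. The hypothesis gives $\|\mathbb E\xi_1\|_1\le\varepsilon$. Averaging it over random sign vectors gives $\mathbb E\|\xi_1-\xi_2\|_2^2\le2\varepsilon^2$. The vector $\xi_1-\xi_2$ has at most $2m$ nonzero entries, so

$$\mathbb E\|\xi_1-\mathbb E\xi_1\|_1^2\le\mathbb E\|\xi_1-\xi_2\|_1^2\le4m\varepsilon^2.$$

Thus $\mathbb EM_s^2\le\sum_b\mathbb E\|\xi_b\|_1^2\le9n\varepsilon^2$. The Cauchy–Schwarz inequality now gives $\mathbb E[M_s;F]\le\varepsilon$. □

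### 6.2 Proof of Theorem 3

Let $\widetilde Q^{(b)}$ be the oracle estimate on block $b$. Lemma 2 applies to $\xi_b=\widehat Q^{(b)}-\widetilde Q^{(b)}$ with $\theta=0$ and $\varepsilon=\rho_m/\sqrt m$.

Fix $\pi$, and write $y_b=\widehat Q^{(b)}(\pi)-Q(\pi)$ and $z_b=\widetilde Q^{(b)}(\pi)-Q(\pi)$. Fewer than $s$ indices have $|y_b-z_b|>M_s$. The increasing order statistics therefore satisfy

$$z_{(i-s)}-M_s\le y_{(i)}\le z_{(i+s)}+M_s\qquad(s<i\le B-s).$$

Let $D=\max_b\sup_\Pi|\widetilde Q^{(b)}-Q|$. The average of any $B-2s$ of the $z_b$ is within $4sD/B$ of their full average. Fewer than $B$ observations lie outside the blocks, and they change the oracle estimate by at most $20B/n$. Averaging the last display over $i$ yields

$$\sup_\Pi|\widehat Q_{\rm trim}-\widetilde Q_n|\le M_s+4sD/B+20B/n.$$

By (8) and the bounded differences inequality, $\mathbb ED\le C\sqrt{(d+\log B)/m}$. Lemma 2 and $m\ge n/(2B)$ now give (7).

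In case (a), fix $s=100\,d\,\mathrm{Ldim}(\Pi)$ and let $B\to\infty$ sufficiently slowly. In case (b), take $s=100\,d\lceil\log_2\log_2n\rceil$ and $B=\lceil s^{5/2}\rceil$. The first two terms of (7) are then of order $\rho_ms^2$ and $s^{-1/4}\sqrt{\log s}$, and all three terms vanish. □

### 6.3 Proof of Lemma 6

*The model.* Put $p=T/n\le N^{-6}$ and $\Delta=\kappa\sqrt p\le N^{-3}$. The parameters are a value of $u$ and a vector $\sigma\in\{\pm1\}^{50n^2}$. Let $X$ be uniform on $\mathcal X_0$, and set

$$\theta_u=\frac\Delta{K|\mathcal A|}\sum_{a,k}\phi^u_{a,k},\qquad\tau(x)=N\theta_u(\{x\}).$$

Then $Q(f)=\theta_u(f)$ and $|\tau|\le N^{-2}$.

The controls are $Z=(U,H)$, where $X,U,H$ are independent and $U$ is uniform on $\{1,\dots,50n^2\}$. The *hint* $H$ is empty with probability $1-p$. Otherwise it consists of a uniformly random label $(a,k)$ and a table $h:\mathcal L_{<k}\to\mathcal L_k$. The table has the planted entry $h(u_{<k}(a))=u_k(a)$, and its other entries are independent and uniform.

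We conceal $\tau$ with random confounding, in the manner of Robins and Ritov (1997). Given $(X,Z)$, let $W$, $Y(+1)$ and $Y(-1)$ be independent signs with

$$\mathbb E[W\mid X,Z]=\sigma_U/N,\qquad\mu_w(X,Z)=\tfrac12\tau(X)\,(w-N\sigma_U).$$

Here $|\mu_w|\le1/N$ and $\mu_{+1}-\mu_{-1}=\tau$, and the distribution is standard. For $Y=Y(W)$,

$$\mathbb E[Y\mid X,Z]=\tfrac12\tau(X)(N^{-1}-N)\,\sigma_U,\qquad\mathbb E[WY\mid X,Z]=0.\tag{13}$$

*Evaluation.* Since $e_W=(1+W\sigma_U/N)/2$,

$$\Gamma-2WY=\tau(X)-2W\,\frac{\mu_W+YW\sigma_U/N}{1+W\sigma_U/N}.$$

This has absolute value at most $9/N$, and by (13) its conditional mean is $\tau(X)$. Therefore

$$\Big\|\widetilde Q_m(f)-\frac1m\sum_i2W_iY_if(X_i)-Q(f)\Big\|_{L_2}\le\frac9{N\sqrt m}.\tag{14}$$

For a nonempty hint let $S(H)=\sum_{v\in\mathcal L_{<k}}\phi_{a,v,h(v)}$, and let $S(H)=0$ otherwise. Given the label, (9) shows that $S(H)(f)$ has mean $\phi^u_{a,k}(f)$ and variance at most one. So $\bar\theta=\frac\Delta{pm}\sum_iS(H_i)$ satisfies

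$$\mathbb E\,\bar\theta(f)=Q(f),\qquad\operatorname{Var}\bar\theta(f)\le2\kappa^2/m.$$

Averaging over random sign functions gives $\mathbb E\|\bar\theta\|_2^2\le\Delta^2+2\kappa^2/m$. Use the scores

$$\widehat\Gamma_i=2W_iY_i+N\bar\theta(\{X_i\})\,\mathbf 1\{m\ge N\}.$$

Suppose $m\ge N$. Given the hints, the contribution of the second term to (2) has mean $\bar\theta(f)$ and variance at most $N\|\bar\theta\|_2^2/m$. Its mean squared error as an estimate of $Q(f)$ is thus at most

$$(2+Np+2N/m)\,\kappa^2/m\le5\kappa^2/m.$$

For $m<N$ the same bound holds, because $Q(f)^2\le\kappa^2p\le\kappa^2/m$. Together with (14), this gives $\rho_m\le3\kappa+9/N$. The contribution of the first term has mean zero and variance $4/m$, so $\varepsilon_m\le(2+\sqrt5)/\sqrt m$.

*Learning.* Draw $u$ from its distribution in the ladder, and draw $\sigma$ uniformly and independently. Fix a target label $(a,k)$. Let $G$ be the event that the $U_i$ are distinct and that the list of observed labels, with $(a,k)$ appended, has no repetition and has at most $r$ entries at each level. The expected number of hints at a given level is $\lambda=T/K=rK^{-1/(r+1)}/30$. Hence

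$$\mathbb P(G^c)\le\frac1{100}+\frac{T^2}{2K|\mathcal A|}+\frac\lambda{|\mathcal A|}+\frac\lambda r+K\Big(\frac{e\lambda}{r+1}\Big)^{r+1}.$$

The five terms bound, in order, the probabilities of a repeated $U_i$, a repeated observed label, an observation of $(a,k)$, at least $r$ hints at level $k$, and more than $r$ hints at some level. They are at most $1/100$, $1/1800$, $1/30$, $1/30$ and $(e/30)^2$. Thus $\mathbb P(G^c)<1/10$.

Condition on values of the $U_i$ and the labels for which $G$ holds. These variables are independent of $(u,\sigma)$. The signs $\sigma_{U_i}$ are now independent. Averaging over them makes the means of $W_i$, $Y_i$ and $W_iY_i$ vanish, by (13). The triples $(X_i,W_i,Y_i)$ are therefore jointly uniform, and independent of $u$ and the tables.

Let $\mathcal H_j$ collect the tables at level $j$. Given $(u_{<j},\mathcal H_{<j})$, the positions of their planted entries are fixed. The planted values are at most $r$ entries of $u_j$ with distinct indices, so they are independent and uniform. Consequently $\mathcal H_j$ is uniform and independent of $(u_{<j},\mathcal H_{<j})$.

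At level $k$, the same argument applies to the pair $(\mathcal H_k,u_k(a))$. So $u_k(a)$ is uniform and independent of $(u_{<k},\mathcal H_{\le k})$. For each $j>k$, the tables $\mathcal H_j$ are independent of $(u_{\le k},\mathcal H_{<j})$. Adding them one level at a time, we find that $u_k(a)$ is uniform given $u_{<k}$ and all the data.

By (9), any learner satisfies $\mathbb E[\phi^u_{a,k}(\hat\pi)\mid G]=0$, and hence $\mathbb E\,\phi^u_{a,k}(\hat\pi)\le1/10$. Averaging over $(a,k)$ gives $\mathbb E\,Q(\hat\pi)\le\Delta/10$. By (10), $Q(\pi_u)\ge\Delta/4$. The Bayes regret is therefore at least $3\Delta/40\ge\Delta/14$. □

### 6.4 Proof of Lemma 7

In parts (a) and (b), $\mathcal A$ is a singleton and is dropped from the notation.

**(a)** Recursively set $J_k=|\mathcal L_{<k}|$ and $\mathcal L_k=\{\pm1\}^{J_k}$. Take a shattered tree of depth $J_1+\dots+J_K$, and let $\mathcal X_0$ be its set of points. Reading $v$ and $\ell$ as strings, define

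$$\phi_{v,\ell}(f)=\frac1{J_k}\sum_{j=1}^{J_k}\ell_j\,f(x_{v\ell_1\cdots\ell_{j-1}}).$$

For uniform $\ell$, the summands are martingale differences bounded by one, which gives (9). The policy that realizes the path $u_1\cdots u_K$ has $\phi^u_k(\pi_u)=1$ for all $k$. The points along a path of a shattered tree are distinct, so $N\ge K$.

**(b)** We first build one layer. For an integer $q\ge2$, let $\mathcal L$ be the $q^8$ lines $\ell(x)=\alpha x+\beta$ with integers $1\le\alpha\le q^3$ and $1\le\beta\le q^5$. For $|f|\le1$, put

$$\psi_\ell(f)=\frac1q\sum_{x=1}^qg_x(\ell(x)),\qquad g_x(y)=\frac1{2q^2}\sum_{j=1}^{q^2}\big(f(x,y-j)-f(x,y+j)\big).$$

We have $|g_x|\le1$ and $|g_x(y+1)-g_x(y)|\le2/q^2$. By telescoping, the sum of $g_x$ over any integer interval is at most $q^2+1$ in absolute value. Averaging over $\beta$ gives $|\mathbb E_\ell\psi_\ell(f)|\le1/2$.

Consider a progression of $q^3$ integers with step $1\le D<q$. Replacing each term by the average over $D$ consecutive integers changes the mean of $g_x$ by at most $2/q$. The resulting interval average is at most $2/q$ in absolute value. So the mean of $g_x$ along the progression is at most $4/q$ in absolute value.

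For $x\ne x'$ we have $\ell(x')=\ell(x)+\alpha(x'-x)$, and the law of $(\alpha,\ell(x))$ is within total variation distance $1/q$ of that of $(\alpha,\beta)$. Hence $|\mathbb E\,g_x(\ell(x))g_{x'}(\ell(x'))|\le6/q$, and $\mathbb E\,\psi_\ell(f)^2\le7/q$.

The measure $\phi_\ell=(\psi_\ell-\mathbb E_{\ell'}\psi_{\ell'})/2$ therefore has norm at most one, mean zero, and $\mathbb E\,\phi_\ell(f)^2\le2/q$. Suppose $\pi$ treats the points below a line whose heights at $x=1,\dots,q$ differ from those of $\ell$ by less than one. Then $\psi_\ell(\pi)=1$, so $\phi_\ell(\pi)\ge1/4$.

At level $k$, use this layer with $q_k=2^{9^{k-1}}$. Then $|\mathcal L_{<k}|=q_k/2$, as (9) requires. Choose scales $\eta_k>0$ decreasing so quickly that $\sum_{j>k}\eta_j|\ell_j(x)|<\eta_k$ for all $\ell_j\in\mathcal L_j$ and $1\le x\le q_k$. For $v=(\ell_1,\dots,\ell_{k-1})$, let $\phi_{v,\ell}$ be the image of $\phi_\ell$ under

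$$(x,y)\mapsto\Big(x,\ \sum_{j<k}\eta_j\ell_j(x)+\eta_ky\Big).$$

The rule that treats the points below the line $\sum_k\eta_ku_k$ satisfies (10). Finally, $N\le Kq_K^{12}$.

**(c)** Let $q_1$ be the least power of two that is at least $2r^2K$, and let $q_k=q_1^{3^{k-1}}$. Take $\mathcal A=\mathbb F_{q_1}$, a subfield of each $\mathbb F_{q_k}$. Let $\mathcal L_k$ be the nonvertical lines in $\mathbb F_{q_k}^2$, so that $|\mathcal L_{<k}|=q_k/q_1$.

Following the secret sharing scheme of Shamir (1979), draw independent uniform polynomials $\alpha_k,\beta_k$ of degree less than $r$ over $\mathbb F_{q_k}$. Let $u_k(a)$ be the line with slope $\alpha_k(a)$ and intercept $\beta_k(a)$. Any $r$ of these lines are independent and uniform.

The set $\mathcal X_0$ contains a separate copy of $\mathbb F_{q_k}^2$ for each $(a,k,v)$ with $v\in\mathcal L_{<k}$, so $N\le Kq_1q_K^3$. In that copy, let $\phi_{a,v,\ell}$ be the measure of Section 2.3. Then (6) gives (9). For each $(a,k)$, the policy $\pi_u$ treats the line $u_k(a)$ in the copy $(a,k,u_{<k}(a))$, and it treats no other points. This gives (10). Let $\Pi$ consist of these policies for all $K$, placed on disjoint domains.

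It remains to bound the VC dimension. Suppose $S$ is shattered and $|S|>6r$. Some $\pi_u$ treats all of $S$, so $S$ lies in one domain. We find a point of $S$ that must be treated whenever the others are, which contradicts shattering.

Treating a point $(x,y)$ in copy $(a,k,v)$ means exactly that

$$u_{<k}(a)=v\qquad\text{and}\qquad y=\alpha_k(a)x+\beta_k(a).$$

If two points of $S$ have the same index $a$ and different levels, treating the higher one forces treatment of the lower one. If three have the same index and level, they lie on one line in one copy, and any two force the third. We may therefore assume that each index occurs at most twice, and choose $3r+1$ points with distinct indices. Let $k$ be their lowest level.

If $r$ of these points lie above level $k$, treating them determines $u_{\le k}$ by interpolation. This forces the treatment of a point at level $k$. Otherwise, more than $2r$ of the points lie at level $k$. They impose consistent linear equations on the $2r$ coefficients of $(\alpha_k,\beta_k)$, so one equation follows from the rest. The remaining points also determine $u_{<k}$, and so the corresponding point is forced. □

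### 6.5 Proof of Theorem 4

Theorem 1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) follows from $\varepsilon_m\le(10+\rho_m)/\sqrt m$. Theorem 3 gives (i) ⇒ (iv). Maximizing $\check Q_n$ to within $1/n$ and applying (8) gives (iv) ⇒ (iii). It remains to prove the final assertion, which gives (iii) ⇒ (i).

Suppose $\mathrm{Ldim}(\Pi)=\infty$. Use the ladders of Lemma 7(a), with $K=K(n)\to\infty$ slowly enough that $n\ge TN^6$ for all large $n$. Apply Lemma 6 with $\kappa=K^{-1/8}$. Append the index $n$ to the controls in $\mathcal P_n$, and let $\mathcal P$ be the union of these models. Since $T=\sqrt K/30$,

$$\sqrt n\,\mathcal R_n(\mathcal P,\Pi)\ge cK(n)^{1/8}\to\infty.$$

An evaluator can read the index from any observation. On $\mathcal P_n$, the evaluator of Lemma 6 satisfies $\rho_m\le3K(n)^{-1/8}+9/K(n)$ for every $m$.

We modify it at very large sample sizes. The model $\mathcal P_n$ contains finitely many laws for the observed data, and each law determines its oracle scores. Maximum likelihood selects the correct law with error probability exponentially small in $m$. Since all the oracle scores are bounded by $10$, using those of the selected law gives $\rho_m\le m^{-1/2}$ on $\mathcal P_n$ for all $m$ beyond some threshold $m_n$. Switch to these scores when $m\ge m_n$.

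Fix $\eta>0$. For all but finitely many indices $n$, we have $\rho_m\le\max\{\eta,m^{-1/2}\}$ at every $m$. The remaining indices have all switched once $m$ is large. Hence $\sup_{P\in\mathcal P}\rho_m(P)\to0$, and the evaluator is efficient. □

### 6.6 Proof of Theorem 5

Take $\kappa=1$ and $K=\lfloor\frac13\log\log n\rfloor$, so that $9^K\le(\log n)^{3/4}$. For part (a), use Lemma 7(b). For part (b), use Lemma 7(c) with $r=\lfloor d/6\rfloor\le\log n$. In both cases $\log(TN^6)=o(\log n)$ uniformly, so Lemma 6 applies beyond a universal $n_0$.

Append the index $n$ to the controls and take the union of the models, as above. The evaluator that reads the index satisfies $\varepsilon_m\le5/\sqrt m$ throughout this union, and

$$\mathcal R_n(\mathcal P,\Pi)\ge c\sqrt{rK^{1-1/(r+1)}/n}.$$

Setting $r=1$ gives (a). The inequalities $r\ge d/12$ and $r+1>d/6$ give (b). □
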